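# Maximum eigenvalue functions of matrix convex mappings with no semidefinite or hyperbolic representation

Claude

*Autonomous unpublished manuscript*

**Abstract** The largest eigenvalue of an affine matrix mapping can be minimized by semidefinite programming. We ask whether the largest eigenvalue of a matrix convex polynomial mapping can be brought exactly to this form, or to a larger standard form, by adding variables. For every $N$ we construct a matrix convex mapping of degree four whose largest eigenvalue has an epigraph with no finite representation by the following constraints: affine constraints over hyperbolicity cones or their duals, of any dimension, and analytic convex conic constraints with at most $N$ components that are definable in $\mathbb R_{\mathrm{an,exp}}$. For $N=3$, which covers the exponential and power cones, there is an explicit example of size $273$. For every prime $d$ we also obtain a mapping of degree $2d$ that cannot be reduced to matrix convex polynomial inequalities of lower degree, whatever their size. The main tool is a fourth-order expansion theorem for hyperbolicity cones. It also shows that the cone of nonnegative polynomials of degree at most four in four variables is not a projection of a section of a hyperbolicity cone.

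**Keywords** Eigenvalue optimization · Matrix-convex · Semidefinite programming · Hyperbolic programming · Spectrahedral shadow · Sum of squares · Bilinear matrix inequality

**Mathematics Subject Classification** 90C22 · 90C25 · 15A18 · 14P10 · 52A41

## 1 Introduction

Minimizing the largest eigenvalue of a symmetric matrix is one of the basic problems of nonsmooth convex optimization; see Lewis and Overton (1996). The model considered here is

$$(P)\qquad \min_x\ \lambda_1(A(x)).$$

When $A$ is affine, $(P)$ is a semidefinite program, and its $\mathcal U$-Lagrangian was computed by Oustry (1999). Huang, Lu, Pang and Xia (2017) carried this analysis over to matrix convex mappings $A$, a class also studied by Shapiro (1997), in order to admit nonlinear models.

This raises a question about the model itself. Is the matrix convex class really larger than the affine one, once auxiliary variables are allowed? The examples in Huang et al. (2017) are convex quadratic mappings, the square and the inverse, and all of them can be rewritten with linear matrix inequalities. Nie (2011) proved that such a rewriting exists for polynomial mappings that are matrix sos-convex, and for those with a strictly positive second derivative on a suitable compact domain. His theorems do not cover general matrix convex polynomial mappings.

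For arbitrary convex semialgebraic sets, the corresponding question was asked by Nemirovski (2007), and Helton and Nie (2009) conjectured a positive answer. Scheiderer (2018) disproved the conjecture. Further counterexamples are due to Fawzi (2021) and Bodirsky et al. (2022). These counterexamples are cones of nonnegative polynomials, moment bodies and their relatives. They are not presented by a convex matrix inequality.

There are two natural ways to enlarge semidefinite programming. One is to pass to hyperbolic programming (Güler 1997; Renegar 2006). Hyperbolic polynomials can certify the nonnegativity of forms that are not sums of squares (Saunderson 2019), so Scheiderer's argument does not apply to them directly. Ng and Saunderson (2025) found limits of particular hyperbolic certificates, but we know of no earlier obstruction to all hyperbolic representations of a convex semialgebraic set. The other way is to add further cones of small dimension, as solvers do with the exponential and power cones. Fawzi (2019), Averkov (2019) and Saunderson (2020) proved limitations of cones of bounded size, but their arguments do not allow semidefinite blocks of arbitrary size to be present as well.

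We show that both enlargements together still fail to contain $(P)$. Precisely, we prove the following.

- For every $N$ there is a matrix convex quartic $A$ such that the epigraph of $\lambda_1\circ A$ cannot be represented by hyperbolicity cones, their duals, and tame analytic convex constraints with at most $N$ components (Theorem 4.2). The number of variables and of constraints is finite but unrestricted. For $N=3$ the mapping is explicit (Corollary 5.1).
- For every prime $d$, matrix convex polynomial inequalities of degree $2d$ represent more sets than those of all lower degrees. All degrees together still do not represent every convex semialgebraic set (Corollary 5.3).

Our mappings have a surjective derivative at every point, so they satisfy the transversality condition of Huang et al. (2017) everywhere.

From Scheiderer (2018) we take the idea of testing a representation on all translates of one form, at a point where the auxiliary variables are smooth. From Gouveia et al. (2013) we take the factorization of a valid inequality through its multipliers. The main new ingredients are a sum of squares theorem for hyperbolicity cones (Theorem 3.1) and a matrix convex mapping that contains all translates of a given form (Proposition 4.1).

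Section 2 collects preliminaries. Section 3 proves the expansion theorem for hyperbolicity cones, and Sect. 4 derives the main results. Section 5 treats bilinear matrix inequalities and other concrete cases, and Sect. 6 lists what remains open.

We use the following notation. $S_n$ is the space of symmetric $n\times n$ matrices and $S_n^+$ is its positive semidefinite cone. $K^*$ is the dual of a cone $K$, and $D_b$ is the derivative in the direction $b$. A *form* is a real homogeneous polynomial, possibly zero. It is *sos* if it is a sum of squares of forms. The sos forms of a given degree make up a closed convex cone. The letter $\gamma$ denotes a standard Gaussian vector in $\mathbb R^m$, and $L$ denotes a positive constant.

## 2 Preparation and preliminary results

### 2.1 Some preliminaries about hyperbolicity cones

A form $h$ on a finite-dimensional space $E$ is *hyperbolic* in the direction $e$ if $h(e)\ne0$ and, for every $u\in E$, all roots of $\tau\mapsto h(\tau e-u)$ are real. These roots are the *eigenvalues* of $u$. We allow $h$ to be a nonzero constant. Let $\Lambda^\circ(h)$ be the set of points whose eigenvalues are all positive. Its closure $\Lambda(h)$, the set of points whose eigenvalues are all nonnegative, is a *hyperbolicity cone*. We use three classical facts (Gårding 1959; Renegar 2006).

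- **(F1)** $\Lambda^\circ(h)$ is an open convex cone. It is the connected component of $\{h\neq0\}$ containing $e$, and any of its points can replace $e$.
- **(F2)** $h$ has no zero in the tube $E+i\Lambda^\circ(h)$. Conversely, if a form $h$ has no zero in $E+iC$ for a nonempty open convex cone $C$, then it is hyperbolic and $C\subset\Lambda^\circ(h)$.
- **(F3)** If $\pm v\in\Lambda(h)$, then $h(u+v)=h(u)$ for all $u$.

We also use Hurwitz's theorem: a locally uniform limit of holomorphic functions without zeros on a connected open set either has no zero there or vanishes identically.

The next lemma is known; see Renegar (2006) and Lourenço et al. (2024) for faces, and Atiyah et al. (1970) for localizations. We include a proof.

**Lemma 2.1** *Let $h$ be hyperbolic and $\Lambda=\Lambda(h)$.*

*(i) The intersection of $\Lambda$ with a subspace is a hyperbolicity cone in its own linear span.*

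*(ii) For $w\in\Lambda$, let $h_w(u)$ be the leading coefficient of $h(u+\tau w)$ in $\tau$, the degree being taken for generic $u$. Then $h_w$ is hyperbolic and $\Lambda^\circ(h_w)=\Lambda^\circ(h)+\mathbb Rw$.*

*(iii) Every face of $\Lambda^*$ is the dual of a hyperbolicity cone.*

*Proof* (i) Let $K$ be the intersection and $E'$ its span. Let $\varepsilon^kh'(u)$ be the first term of $h(u+\varepsilon e)$ that does not vanish identically on $E'$. Then $h'(u)=\lim_{\varepsilon\downarrow0}(i\varepsilon)^{-k}h(u+i\varepsilon e)$. By Hurwitz's theorem and (F2), $h'$ is hyperbolic on $E'$ and $\operatorname{ri}K\subset\Lambda^\circ(h')$. On the connected set $\Lambda^\circ(h')$ exactly $k$ eigenvalues with respect to $h$ vanish, so the others stay positive. Hence $\Lambda(h')=K$.

(ii) Let $\sigma$ be the degree in $\tau$, so that $h_w(u)=\lim_{\tau\to+\infty}\tau^{-\sigma}h(u+\tau w)$. By Hurwitz's theorem, $h_w$ is hyperbolic and $\Lambda^\circ(h)\subset\Lambda^\circ(h_w)$. Since $h_w$ is constant along $w$, one inclusion follows.

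Conversely, let $u\in\Lambda^\circ(h_w)$. For $\tau\ge0$, the smallest eigenvalue of $u+\tau w$ is at least that of $u$. If it were nonpositive for all $\tau\ge0$, a limit point $\lambda\le0$ of these eigenvalues as $\tau\to\infty$ would satisfy $h_w(u-\lambda e)=0$. This is impossible, so $u+\tau w\in\Lambda^\circ(h)$ for some $\tau$.

(iii) A proper face lies in a proper exposed face $\Lambda^*\cap w^\perp$ with $w\in\Lambda$. By (ii), this exposed face is $\Lambda(h_w)^*$. Conclude by induction on the dimension. □

### 2.2 Matrix convexity and convex systems

A mapping $G$ with values in $S_n$ is *matrix convex* if $z^\top G(\cdot)z$ is convex for every $z\in\mathbb R^n$. More generally, for a closed convex cone $K$, a mapping $G$ is *$K$-convex* if $\langle Z,G(\cdot)\rangle$ is convex for every $Z\in K^*$.

We call a set or mapping *tame* if it is definable in the o-minimal structure $\mathbb R_{\math{an,exp}}$. This includes everything that can be built from semialgebraic data, exponentials, logarithms and real powers. Two properties are needed. A tame family of nonempty sets has a tame selection (van den Dries 1998). A tame mapping on an open set is analytic on a dense open subset (van den Dries and Miller 1994).

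**Definition 2.1** A *convex system* is a finite list of constraints

$$G_j(\zeta)\in-K_j,\qquad j=1,\dots,J,\qquad \zeta\in O. \tag{2.1}$$

Here $O$ is a tame open convex subset of a Euclidean space, each $K_j$ is a tame closed convex cone in a Euclidean space, and each $G_j$ is tame, analytic and $K_j$-convex on $O$. The system *represents* a set $X$ if $X$ is the image of its feasible set under an affine mapping.

**Definition 2.2** We distinguish three kinds of constraints in (2.1).

(i) A constraint *has at most $N$ components* if the space containing $K_j$ has dimension at most $N$.

(ii) A constraint is a *matrix convex polynomial inequality* if $K_j=S_n^+$ for some $n$, and $G_j$ is polynomial and matrix convex on the whole space. Its degree is the degree of $G_j$.

(iii) A constraint is *hyperbolic* if $G_j$ is affine and $K_j$ is a hyperbolicity cone or the dual of one.

Linear equations and linear matrix inequalities can be written as hyperbolic constraints. In (i) there is no bound on the number of variables on which $G_j$ depends.

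The following lemma rests on the weighted normal form of a convex function (Schulz 1991), whose short proof we repeat. We say that a form $f$ is *comparable to an sos form* if $f_0\le f\le Lf_0$ for some sos form $f_0$ and some $L$.

**Lemma 2.2** *Let $q\ge0$ be a convex polynomial with $q(0)=0$, and let $\eta$ be an analytic germ with $\eta(0)=0$. Suppose that $q(\eta(t))=f(t)+O(|t|^{2d+1})$, where $f$ is a form of degree $2d$. Then $f$ is comparable to an sos form. If $d$ is prime and $\deg q<2d$, then $f$ is sos.*

*Proof* Put $V_k=\{v: q(\tau v)=O(\tau^{2k})\text{ as }\tau\to0\}$. By convexity these sets are subspaces, and $V_1$ is the whole space. If $2k>\deg q$, then $q$ vanishes on $V_k$ and is therefore constant along it. We factor out this subspace and write $V_k=U_k\oplus V_{k+1}$ for $1\le k\le\frac12\deg q$.

On every line in $U_k$, the polynomial $q$ has order exactly $2k$. For small $v_k\in U_k$, convexity gives $q(\sum v_k)\le L\sum|v_k|^{2k}$. Hence the limit

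$$q_0\Big(\sum v_k\Big)=\lim_{\varepsilon\downarrow0}\varepsilon^{-1}q\Big(\sum\varepsilon^{1/(2k)}v_k\Big)$$

exists locally uniformly, and $q_0$ is a nonnegative convex polynomial. Its zero set is a subspace invariant under these dilations. It is thus the sum of its intersections with the $U_k$, which are trivial. So $q_0$ is bounded above and below by positive multiples of $\sum|v_k|^{2k}$, and the same holds for $q$ near $0$.

It follows that the $U_k$-component of $\eta$ is $O(|t|^{d/k})$. Let $\hat\eta_k$ be its homogeneous part of degree $d/k$, taken to be zero if $k$ does not divide $d$. Then $f=q_0(\sum\hat\eta_k)$, which is comparable to $\sum|\hat\eta_k|^{2k}$. If $d$ is prime and all $k$ are less than $d$, only $\hat\eta_1$ survives. The restriction of $q_0$ to $U_1$ is a nonnegative quadratic form, so $f$ is sos. □

## 3 Fourth-order expansion on hyperbolicity cones

### 3.1 Invariant hyperbolic polynomials on moment spaces

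Let $M_r$ be the space of linear functionals on the polynomials of degree at most $r$ in $t\in\mathbb R^m$. Its coordinates are the moments $u_\alpha=u(t^\alpha)$, and we give $u_\alpha$ the *weight* $|\alpha|$. Thus $M_r=E_0\oplus\dots\oplus E_r$, where $E_k$ carries the coordinates of weight $k$. For $b\in\mathbb R^m$, let $b^{[k]}\in E_k$ have the coordinates $b^\alpha$. These vectors span $E_k$. We identify $E_2$ with $S_m$, so that $b^{[2]}=bb^\top$.

Let $C_r$ be the interior of the cone of moment vectors of finitely supported nonnegative measures. It contains the moment vector of every nonzero nonnegative measure with a density and finite moments, and it projects onto $C_{r-1}$. Also,

$$b^{[r]}=\lim_{\tau\to\infty}\tau^{-r}\delta_{\tau b}\in\operatorname{cl}C_r.$$

The *translation* by $b$ sends $u$ to the functional $g\mapsto u(g(\cdot+b))$. Translations fix every point of $E_r$.

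**Definition 3.1** A form $H$ on $M_r$ is *admissible* if it is homogeneous also with respect to weight, is invariant under translations, and has no zero in $M_r+iC_r$.

An admissible form is hyperbolic, with $C_r\subset\Lambda^\circ(H)$. If $r$ is odd, then $\pm b^{[r]}\in\Lambda(H)$. By (F3), $H$ then does not depend on the coordinates of weight $r$, and it is admissible on $M_{r-1}$.

The central step is the following lemma. Its function $\Phi$ takes the place of the Schur complement of a moment matrix.

**Lemma 3.1** *Let $H_0$ be admissible on $M_2$, and let $H_1$ be a real polynomial on $M_4$ that is affine in the coordinates of weight $4$. Suppose that $\Phi=H_1/H_0$ is homogeneous of degree $1$ and of weight $4$, is invariant under translations, and satisfies $\operatorname{Im}\Phi>0$ on $M_4+iC_4$. Then there is an sos quartic form $f$ such that*

$$\Phi(u+v)=\Phi(u)+v(f)\qquad\text{for all }v\in E_4. \tag{3.1}$$

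*Proof* Let $e\in C_4$ be the moment vector of $\gamma$. For $u,v\in C_4$, the inequalities $\operatorname{Im}\Phi(iu)>0$ and $\operatorname{Im}\Phi(u+i\varepsilon v)>0$ give $\Phi(u)>0$ and $D_v\Phi(u)\ge0$. Comparing $u$ with a multiple of $e$, we obtain

$$0<\Phi(u)\le L|u|\qquad(u\in C_4). \tag{3.2}$$

We proceed in four steps.

**(1) Dependence on the weights 4 and 3.** For $v\in E_4$ and $u$ in the tube, $\Phi(u+\tau v)$ is affine in $\tau$ and has positive imaginary part for all real $\tau$. Its slope is therefore a real-valued holomorphic function of $u$, hence a constant. This gives (3.1) for some quartic form $f$.

The function $\Phi$ is a polynomial in the coordinates of weight $3$. To bound its degree, let $u\in C_4$ and write $v\in E_3$ as a finite sum $\sum_l b_l^{[3]}$. For $\tau\ge1$, the measure $\tau^{-2}\sum_l\delta_{\tau b_l}$ has the moment vector $\rho_\tau+\tau v+\tau^2v'$, where $\rho_\tau$ is bounded and $v'\in E_4$. Choose $\theta>0$ so small that $u-\theta\rho_\tau\in C_4$ for all $\tau\ge1$. Then $u+\theta\tau v+\theta\tau^2v'\in C_4$. By (3.1) and (3.2), $\Phi(u+\theta\tau v)=O(\tau^2)$. So the degree is at most two.

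**(2) Centered form.** Suppose that $s=u_0\ne0$. A translation, complex if necessary, brings $u$ to the form $(s,0,c_2,c_3,c_4)$ with $c_k$ of weight $k$. The two homogeneities of $H_0$ give $H_0(s,0,c_2)=s^a\Delta(c_2)$, where $\Delta$ is a form with $\Delta(I)\neq0$.

Consider a term of $\Phi(s,0,c_2,c_3,0)$ of integer degrees $k_0,k_2,k_3$ in $s,c_2,c_3$. We must have

$$k_0+k_2+k_3=1,\qquad 2k_2+3k_3=4,\qquad 0\le k_3\le2.$$

The only solutions are $(-1,2,0)$ and $(0,-1,2)$. Hence

$$\Phi(u)=c_4(f)-\frac{B(c_2)}{s}-Q(c_2,c_3). \tag{3.3}$$

Here $B$ and $Q$ are rational with denominator $\Delta$. The function $B$ is homogeneous of degree $2$. The function $Q$ is quadratic in $c_3$ and homogeneous of degree $-1$ in $c_2$.

**(3) $B$ is a nonnegative quadratic form.** Let $c_2$ be real with $\Delta(c_2)\ne0$. The point $(i,0,c_2,0,0)$ lies in the closure of the tube, and the value of $\Phi$ there is $iB(c_2)$. Thus $B(c_2)\ge0$.

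For any real $c_2$, the real rational function

$$\tau\mapsto\Phi\big((0,0,c_2,0,0)+\tau e\big)=\tau e(f)-\frac{B(c_2+\tau I)}{\tau}$$

maps the upper half-plane into itself. Its poles are therefore real and simple, and so are those of $B(c_2+\tau I)$. The latter function is nonnegative on the real line, so it has no poles at all.

The polynomial $\Delta(c_2+\tau I)$ has the constant leading coefficient $\Delta(I)$ in $\tau$. Division with remainder in $\tau$ now shows that $B$ is a polynomial. It is thus a nonnegative quadratic form on $S_m$.

**(4) Identification of $f$.** Fix $b\in\mathbb R^m$. We show that $f(b)=B(bb^\top)$, which completes the proof. For a functional $\mu$ on univariate polynomials of degree at most four and for $\varepsilon>0$, define

$$u^\varepsilon(g)=\mu\big(\tau\mapsto\mathbb E\,g(\tau b+\sqrt\varepsilon\,\gamma)\big).$$

If $\mu$ has mass $s\neq0$ and centered moments $\mu_2,\mu_3,\mu_4$, then $u^\varepsilon$ has the centered moments

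$$c_2=\mu_2bb^\top+\varepsilon sI,\qquad c_3=\mu_3b^{[3]},\qquad c_4=\mu_4b^{[4]}+O(\varepsilon).$$

Put $q(\varepsilon)=Q(bb^\top+\varepsilon I,b^{[3]})$. First take for $\mu$ a finitely supported probability measure with $\mu_2=\mu_3=1$. Then $u^\varepsilon\in C_4$, and (3.2) and (3.3) show that $q(\varepsilon)$ is bounded as $\varepsilon\downarrow0$. So the rational function $q$ is regular at $0$.

Next let $\mu$ have the moments $(s,1,0,\theta,0)$, with $\operatorname{Im}s>0$ and $\theta\in\mathbb R$. Its imaginary part is a positive multiple of $\delta_0$, so $u^\varepsilon$ lies in the tube. Its centered moments are

$$\mu_2=-\frac1s,\qquad\mu_3=\theta+\frac2{s^2},\qquad\mu_4=-\frac{4\theta}s-\frac3{s^3}.$$

By homogeneity, $Q(c_2,c_3)=-s\mu_3^2\,q(-\varepsilon s^2)$. Substituting in (3.3) gives

$$\lim_{\varepsilon\downarrow0}\Phi(u^\varepsilon)=q(0)\theta^2s+\frac{4\theta\,(q(0)-f(b))}{s}+\frac{4q(0)-3f(b)-B(bb^\top)}{s^3}.$$

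This function of $s$ has nonnegative imaginary part on the upper half-plane. Hence the triple pole is absent and the residue is nonpositive. Since $\theta$ can have either sign, $q(0)=f(b)$. The absence of the triple pole then gives $B(bb^\top)=f(b)$. □

**Proposition 3.1** *Let $H$ be admissible on $M_r$ with $r\ge4$. If $f$ is a quartic form with $u(f)\ge0$ for all $u\in\Lambda^\circ(H)$, then $f$ is sos.*

*Proof* We first reduce to $r=4$. An odd $r$ was treated after Definition 3.1. If $r>4$ is even, choose $w$ in the interior, relative to $E_r$, of the cone generated by the $b^{[r]}$. The form $H_w$ of Lemma 2.1(ii) is admissible, because $w$ has a single weight and is fixed by translations. Its closed cone contains $E_r$, so by (F3) it is admissible on $M_{r-1}$. Since $w(f)=0$, the hypothesis on $f$ is preserved.

Now let $r=4$. Fix $e\in C_4$ and normalize $H(e)=1$. Let $\sigma$ be the total degree of $H$ in the coordinates of weight $4$. If $\sigma=0$, then $E_4\subset\Lambda(H)$ and $f=0$. Assume that $\sigma\ge1$.

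For $v\in E_4$, let $g(v)$ be the coefficient of $\tau^\sigma$ in

$$H(e+\tau v)=\prod_k(1+\tau\lambda_k(v)),$$

where the $\lambda_k(v)$ are the eigenvalues of $v$. At most $\sigma$ of them are nonzero, with equality exactly when $g(v)\ne0$. Let $\Gamma$ be the set of $v\in E_4$ with $\sigma$ positive eigenvalues. It is open in $E_4$ and contained in $\Lambda(H)$. The polynomial $g$ is positive on $\Gamma$ and vanishes on its boundary.

The set $\Gamma$ is nonempty. Indeed, for a generic $w$ in the cone generated by the $b^{[4]}$, the polynomial $H(u+\tau w)$ has degree $\sigma$ in $\tau$. Then $g(w)=H_w(e)\ne0$ by Lemma 2.1(ii).

For any $w\in\Gamma$, write

$$H(u+\tau w)=H_0(u)\tau^\sigma+H_1(u)\tau^{\sigma-1}+\cdots.$$

The form $H_0=H_w$ is admissible and does not involve weight $4$. Hence it does not involve weight $3$ either. The form $H_1$ is affine in weight $4$. The quotient $\Phi=H_1/H_0$ has degree $1$ and weight $4$, and it is invariant under translations.

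For $u\in M_4+iC_4$, (F2) shows that all roots $\tau$ lie in the open lower half-plane. Their sum is $-\Phi(u)$, so $\operatorname{Im}\Phi(u)>0$. Lemma 3.1 therefore gives an sos form $f_w$ with

$$v(f_w)=\Phi(e+v)-\Phi(e)=\frac{D_vg(w)}{g(w)}\qquad(v\in E_4).$$

Let $v\in E_4$ be nonnegative on all sos quartic forms. Then $D_vg\ge0$ throughout $\Gamma$. A ray $w+\tau v$ starting in $\Gamma$ can thus never reach the boundary of $\Gamma$. Hence $(w+\tau v)(f)\ge0$ for all $\tau\ge0$, and so $v(f)\ge0$. By the bipolar theorem, $f$ is sos. □

### 3.2 The expansion theorem

We now show that an arbitrary hyperbolicity cone, seen along an analytic mapping at a generic point, degenerates to the cone of an admissible form. The invariance argument is in the spirit of the prolongation property of fundamental forms (Griffiths and Harris 1979).

**Theorem 3.1** *Let $\Lambda$ be a hyperbolicity cone, $\Omega\subset\mathbb R^m$ an open ball, and $\psi:\Omega\to\Lambda$ an analytic mapping. For every $y$ in a dense subset of $\Omega$ the following holds. If $\ell\in\Lambda^*$ and*

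$$\langle\ell,\psi(y+t)\rangle=f(t)+O(|t|^5)$$

*with a quartic form $f$, then $f$ is sos.*

*Proof* By Lemma 2.1(i) we may assume that $\psi(\Omega)$ spans the ambient space. Let $\Lambda=\Lambda(h)$, with direction $e$. In the indeterminates $u_\alpha$, $\alpha\in\mathbb N^m$, expand by weight:

$$h\Big(\sum_\alpha u_\alpha\frac{\partial^\alpha\psi(y)}{\alpha!}\Big)=\sum_{k\ge0}H_{y,k}(u). \tag{3.4}$$

Each $H_{y,k}$ is a form of weight $k$ whose coefficients are analytic in $y$. The derivatives of $\psi$ at a point span the ambient space, so these forms do not all vanish. Let $j$ be the least index such that $H_{y,j}\ne0$ for some $y$. By analyticity, $H_{y,j}\neq0$ for all $y$ in a dense set. Fix such a $y$, put $r=\max\{j,4\}$, and regard $H=H_{y,j}$ as a form on $M_r$.

*Invariance.* Let $\epsilon_l$ be the $l$th unit multi-index. Translations are generated by the derivations

$$\mathcal D_l=\sum_\alpha\alpha_lu_{\alpha-\epsilon_l}\frac{\partial}{\partial u_\alpha},$$

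which lower the weight by one. The operators $\mathcal D_l$ and $\partial/\partial y_l$ have the same effect on the argument of $h$ in (3.4). Therefore $\mathcal D_lH_{y,j}=\partial H_{y,j-1}/\partial y_l=0$, where $H_{y,-1}=0$.

*Absence of zeros.* For a finitely supported complex measure $\nu$, put $\psi_\varepsilon(\nu)=\int\psi(y+\varepsilon t)\,d\nu(t)$. We write $H(\nu)$ for the value of $H$ at the moment vector of $\nu$. By (3.4),

$$\varepsilon^{-j}h(\psi_\varepsilon(\nu))\to H(\nu)\qquad(\varepsilon\downarrow0), \tag{3.5}$$

locally uniformly over the measures with a fixed finite support.

Let $u\in M_r+iC_r$. Since $C_r$ is open, $u$ is the moment vector of a measure whose masses have positive imaginary parts and whose support is so large that its point evaluations span $M_r$. On the measures with this support, $H(\nu)$ is a nonzero polynomial. So is $h(\psi_\varepsilon(\nu))$ for small $\varepsilon$.

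Apply Hurwitz's theorem to $h(\psi_\varepsilon(\nu)+i\delta e)$ as $\delta\downarrow0$. It shows that $h(\psi_\varepsilon(\nu))$ has no zero when all masses have positive imaginary parts. A second application, to (3.5), gives $H(u)\ne0$. Thus $H$ is admissible.

*The inequality.* Let $u\in\Lambda^\circ(H)$ be the moment vector of a finitely supported signed measure $\nu$. Let $\nu_0\ge0$ be finitely supported, with moment vector in $C_r$. The form $H$ has no zero on the segment $[\nu_0,\nu]$. By (3.5), neither has $h\circ\psi_\varepsilon$ for small $\varepsilon$. Since $\psi_\varepsilon(\nu_0)\in\Lambda$, (F1) gives $\psi_\varepsilon(\nu)\in\Lambda$. Hence

$$u(f)=\lim_{\varepsilon\downarrow0}\varepsilon^{-4}\langle\ell,\psi_\varepsilon(\nu)\rangle\ge0,$$

and Proposition 3.1 applies. □

## 4 Decomposition and nonrepresentability

### 4.1 Decomposition of a translated form

**Definition 4.1** A convex set $X$ *carries* a form $p$ on $\mathbb R^m$ if there are an open ball $\Omega\subset\mathbb R^m$, points $\omega(x)\in X$, and affine functions $a_y$ nonnegative on $X$, depending polynomially on $x,y\in\Omega$, such that

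$$a_y(\omega(x))=p(x-y).$$

The next theorem splits $p$ into one summand for each constraint of a representation.

**Theorem 4.1** *Suppose that $X$ carries a form $p$ of degree $2d\ge4$ and is represented by the convex system (2.1). Then $p=f_1+\dots+f_J$, where the $f_j$ are nonnegative forms of degree $2d$ with the following properties.*

*(i) If constraint $j$ has at most $N$ components, then $f_j$ is a polynomial in at most $N$ linear forms.*

*(ii) If constraint $j$ is a matrix convex polynomial inequality, then $f_j$ is comparable to an sos form. If moreover its degree is less than $2d$ and $d$ is prime, then $f_j$ is sos.*

*(iii) If constraint $j$ is hyperbolic and $d=2$, then $f_j$ is sos.*

*Proof* Let $F$ be the feasible set and $X=\pi(F)$, with $\pi$ affine.

**(1) Reduction to Slater's condition.** Restrict the variables to the affine hull of $F$, and choose an interior point $\zeta_0$ of $F$. Let $K_j'$ be the face of $K_j$ whose relative interior contains $-G_j(\zeta_0)$.

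For $\zeta\in F$ we can write $\zeta_0=\theta\zeta+(1-\theta)\zeta'$ with $\zeta'\in F$ and $0<\theta<1$. By convexity,

$$-G_j(\zeta_0)\in-\theta G_j(\zeta)-(1-\theta)G_j(\zeta')+K_j,$$

so $-G_j(\zeta)\in K_j'$. By analyticity, $G_j$ takes all its values in $\operatorname{span}K_j'$. Since $K_j\cap\operatorname{span}K_j'=K_j'$, we may replace $K_j$ by $K_j'$ inside this span. The three kinds of constraints are preserved; for hyperbolic constraints this is Lemma 2.1(i) and (iii). Now $\zeta_0$ is a Slater point.

**(2) The decomposition.** Select $\xi(x)\in F$ with $\pi(\xi(x))=\omega(x)$. The affine function $a_y\circ\pi$ attains its minimum value $0$ over $F$ at $\xi(y)$. By Slater's condition there are multipliers $Z_j(y)\in K_j^*$ such that the convex functions $\varphi_{j,y}=\langle Z_j(y),G_j(\cdot)\rangle$ satisfy

$$\varphi_{j,y}(\xi(y))=0,\qquad\nabla(a_y\circ\pi)+\sum_j\nabla\varphi_{j,y}(\xi(y))=0.$$

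We take tame selections and shrink $\Omega$ so that $\xi$ and the $Z_j$ are analytic. For each matrix inequality we also arrange that $G_j(\xi(x))$ has constant rank on $\Omega$. Then

$$p(x-y)=\sum_jk_j(x,y),\qquad k_j(x,y)=-\langle\nabla\varphi_{j,y}(\xi(y)),\xi(x)-\xi(y)\rangle.$$

Split $k_j=k_j'+k_j''$, where

$$\begin{aligned}k_j'(x,y)&=-\varphi_{j,y}(\xi(x)),\\ k_j''(x,y)&=\varphi_{j,y}(\xi(x))-\varphi_{j,y}(\xi(y))-\langle\nabla\varphi_{j,y}(\xi(y)),\xi(x)-\xi(y)\rangle.\end{aligned}$$

The first term is nonnegative by feasibility, and the second by convexity. So both are analytic functions lying between $0$ and $p(x-y)$. Consequently

$$k_j(y+t,y)=f_{j,y}(t)+O(|t|^{2d+1}), \tag{4.1}$$

where $f_{j,y}$ is a nonnegative form of degree $2d$, analytic in $y$, and $\sum_jf_{j,y}=p$. We verify (i)–(iii) for every $y\in\Omega$, and drop the index $j$.

**(3) Few components.** The second-order term of $k''(y+t,y)$ vanishes. Since the Hessian of $\varphi_y$ is positive semidefinite, this gives $\nabla^2\varphi_y(\xi(y))D\xi(y)=0$. The first-order term of $k(y+t,y)$ vanishes too, so $\nabla\varphi_y(\xi(y))^\top D\xi(y)=0$.

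Let $b\in\ker DZ(y)$. By these two identities, the derivative of $k(x,y)$ with respect to $y$ in the direction $b$ is zero for every $x$. By (4.1), this derivative equals $-D_bf_y(x-y)+O(|x-y|^{2d})$. Hence $D_bf_y=0$. The kernel of $DZ(y)$ has codimension at most $N$, which proves (i).

**(4) Matrix inequalities.** A positive semidefinite analytic matrix of constant rank factors locally as $V(x)V(x)^\top$ with $V$ analytic. Apply this to $-G(\xi(x))$. Then $k'(x,y)$ is the squared Frobenius norm of $Z(y)^{1/2}V(x)$, so its contribution to $f_y$ is sos.

The other term is $k''(x,y)=q(\xi(x)-\xi(y))$, where $q\ge0$ is a convex polynomial with $q(0)=0$ and $\deg q\le\deg G$. Lemma 2.2 proves (ii).

**(5) Hyperbolic constraints.** Here $k''=0$ and $k(x,y)=\langle Z(y),-G(\xi(x))\rangle$. If $K$ is a hyperbolicity cone, apply Theorem 3.1 with $\psi=-G\circ\xi$ and $\ell=Z(y)$.

If $K^*$ is a hyperbolicity cone, apply it with $\psi=Z$ and $\ell=-G(\xi(y))$. This is possible because (4.1) gives

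$$k(y,y+t)=f_{y+t}(-t)+O(|t|^5)=f_y(t)+O(|t|^5).$$

In both cases $f_y$ is sos for a dense set of $y$, and hence for all $y$ by continuity. □

### 4.2 The matrix convex mappings

Identify $x\in\mathbb R^m$ with the linear form $\sum x_lt_l$. Every form $p$ of degree $2d$ can then be written as $p(x)=P(x^{2d})$, with a unique linear functional $P$ on the forms of degree $2d$ in $t$. We impose the condition

$$P(b^2a^2)\ge0\quad\text{for all linear forms }b\text{ and all forms }a\text{ of degree }d-1. \tag{4.2}$$

It implies that $p\ge0$. For $d=2$ it says exactly that $p$ is convex.

Let $z=(z_0,\dots,z_{d-1})$, where $z_k$ is a form of degree $k$. These vectors make up a space of dimension $n=\binom{m+d-1}{d-1}$. Define $G_p:\mathbb R^m\to S_n$ by

$$z^\top G_p(x)z=\sum_{k,l=0}^{d-1}\frac{2d(2d-1)}{(2d-k-l)(2d-k-l-1)}\,P\big(z_kz_lx^{2d-k-l}\big),$$

and put

$$A_p(x,T)=G_p(x)-T,\qquad(x,T)\in\mathbb R^m\times S_n. \tag{4.3}$$

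For $d=2$ the definition reads

$$G_p(x)=\begin{pmatrix}p(x)&\frac12\nabla p(x)^\top\\[2pt] \frac12\nabla p(x)&\frac12\nabla^2p(x)\end{pmatrix}. \tag{4.4}$$

**Proposition 4.1** *Under (4.2), the mapping $A_p$ is matrix convex and its derivative is surjective everywhere. The epigraph of $\lambda_1\circ A_p$ carries $p$, and so does its intersection with any convex neighborhood of the origin.*

*Proof* Surjectivity is clear from (4.3). Differentiating twice gives

$$D_b^2\big(z^\top G_p(x)z\big)=2d(2d-1)\,P\Big(b^2\Big(\sum_kz_kx^{d-1-k}\Big)^2\Big)\ge0. \tag{4.5}$$

So $G_p$ and $A_p$ are matrix convex.

Take $z_k(y)=\binom{d-1}k(-y)^k$. The inner sum in (4.5) becomes $(x-y)^{d-1}$, so $z(y)^\top G_p(x)z(y)$ and $p(x-y)$ have the same Hessian in $x$. Since $G_p$ has no constant or linear term,

$$p(x-y)=z(y)^\top G_p(x)z(y)+p(y)-\langle\nabla p(y),x\rangle.$$

The epigraph is $\{(x,T,\tau):T+\tau I\succeq G_p(x)\}$. On this set the affine function

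$$a_y(x,T,\tau)=z(y)^\top(T+\tau I)z(y)+p(y)-\langle\nabla p(y),x\rangle$$

is at least $p(x-y)\ge0$. It equals $p(x-y)$ at $\omega(x)=(x,G_p(x),0)$. For the last assertion, take for $\Omega$ a small ball about $0$. □

It remains to choose $p$. Blekherman (2009) showed that convex forms need not be sos. We need a stronger statement, which we prove by perturbing the Gaussian moments with a random tensor. Such perturbations are used in sum of squares lower bounds; see Hopkins et al. (2015).

**Lemma 4.1** *Fix $d\ge2$ and $N\ge1$. For all sufficiently large $m$, there is a form $p$ of degree $2d$ on $\mathbb R^m$ that satisfies (4.2) and lies outside the convex cone generated by the squares and by the nonnegative forms in at most $N$ linear forms.*

*Proof* For a form $g=\sum g_\alpha t^\alpha$ put $\|g\|^2=\sum\alpha!\,g_\alpha^2$, and write $\mathcal E(g)=\mathbb Eg(\gamma)$. For a linear form $b$ and forms $g,g'$ of degree at most $2d$,

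$$\mathcal E(g^2)\ge\|g\|^2,\qquad\|bg\|^2=|b|^2\|g\|^2+\|D_bg\|^2,\qquad\|gg'\|\le L_d\|g\|\|g'\|. \tag{4.6}$$

The first relation follows by keeping only the top Hermite component of $g$. The second holds because multiplication by $b$ is adjoint to $D_b$. The third holds because symmetrization of tensors is a contraction.

Take independent uniform signs $\chi_S$, indexed by the subsets $S\subset\{1,\dots,m\}$ with $2d$ elements. Put $\mathcal T(g)=\sum_S\chi_Sg_S$, where $g_S$ is the coefficient of $\prod_{l\in S}t_l$ in $g$. By Hoeffding's inequality, $|\mathcal T(g)|>\lambda\|g\|$ has probability at most $2e^{-\lambda^2/2}$.

Consider the multilinear function $\mathcal T(g_1\cdots g_k)$, where the $g_l$ have fixed positive degrees with sum $2d$ and maximum $r$. Each of the $k$ unit spheres has a $1/(4d)$-net with at most $(1+8d)^{m^r}$ points. The norm of the multilinear function is at most twice its maximum on these nets. A union bound therefore gives a choice of signs and a constant $L$, depending only on $d$, such that

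$$|\mathcal T(g_1\cdots g_k)|\le Lm^{r/2}\|g_1\|\cdots\|g_k\| \tag{4.7}$$

for all choices of degrees. Define

$$P=\mathcal E+\frac{\mathcal T}{Lm^{(d-1)/2}},\qquad v=\mathcal E-\frac{\mathcal T}{Lm^{d/2}}.$$

By (4.6) and (4.7), $P$ satisfies (4.2) and $v$ is nonnegative on squares.

Let $f\ge0$ be a form of degree $2d$ in $N$ orthonormal linear forms. By equivalence of norms, its coefficients with respect to these linear forms are $O(\mathcal E(f))$. Then (4.7) with $r=1$ gives $|\mathcal T(f)|\le L'\sqrt m\,\mathcal E(f)$, where $L'$ depends only on $d$ and $N$. Since $d\ge2$, we have $v(f)\ge0$ for all such $f$ once $m$ is large.

Finally,

$$p(x)=P(x^{2d})=(2d-1)!!\,|x|^{2d}+\frac{(2d)!}{Lm^{(d-1)/2}}\sum_S\chi_S\prod_{l\in S}x_l.$$

Therefore

$$v(p)=(2d-1)!!\,\mathbb E|\gamma|^{2d}-\frac{(2d)!}{L^2m^{d-1/2}}\binom m{2d}.$$

The first term is $O(m^d)$, and the second has order $m^{d+1/2}$. So $v(p)<0$ for large $m$, and $v$ separates $p$ from the cone in the statement. □

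We can now prove the main result.

**Theorem 4.2** *Let $N\ge1$.*

*(1) There is a matrix convex polynomial mapping $A$ of degree four such that the epigraph of $\lambda_1\circ A$ is not represented by any convex system in which each constraint is hyperbolic or has at most $N$ components.*

*(2) For every prime $d$, there is a matrix convex polynomial mapping $A$ of degree $2d$ such that the epigraph of $\lambda_1\circ A$ is not represented by any convex system in which each constraint is a matrix convex polynomial inequality of degree less than $2d$ or has at most $N$ components.*

*In both cases the derivative of $A$ is surjective everywhere. Both conclusions remain true for the intersection of the epigraph with any convex neighborhood of the origin.*

*Proof* Take $p$ from Lemma 4.1, with $d=2$ in case (1), and let $A=A_p$. By Proposition 4.1, the sets in question carry $p$. If a representation existed, Theorem 4.1 would write $p$ as a sum of sos forms and of nonnegative forms in at most $N$ linear forms. This contradicts Lemma 4.1. □

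**Remark 4.1** For the multiplier $Z=z(y)z(y)^\top$, the Hessian of $\langle Z,G_p(\cdot)\rangle$ vanishes at $y$. The obstruction lies in the first nonzero term after the Hessian, and this is why it is compatible with transversality. It is essential that the degenerate multiplier varies with $y$. Step (3) of the proof of Theorem 4.1 shows that a constraint with few components has too few multipliers to follow it.

## 5 Application

We first give an explicit instance. Constraints with at most three components include the exponential cone, the three-dimensional power cones, tame analytic scalar convex inequalities, and tame analytic matrix convex inequalities of size $2\times2$.

**Corollary 5.1** *Let $p$ be a convex quartic form that is not sos, and define $A_p$ by (4.3) and (4.4). Then the epigraph of $\lambda_1\circ A_p$ is not represented by any convex system in which each constraint is hyperbolic or has at most three components. In particular, it has no semidefinite representation.*

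*Proof* A nonnegative quartic form in three variables is sos (Hilbert 1888). By Proposition 4.1 and Theorem 4.1, a representation would therefore make $p$ sos. □

Saunderson (2023) gives an explicit convex quartic form in $272$ variables that is not sos. With this form, (4.4) is an explicit mapping of size $273\times273$ to which Corollary 5.1 applies.

Next consider the bilinear matrix inequalities treated by Huang et al. (2017), given by

$$\mathcal B(x)=A_0+\sum_kx_kA_k+\sum_{k,l}x_kx_lB_{kl}.$$

The following statement is a special case of the results of Nie (2011). It shows that degree four is the least possible in Theorem 4.2.

**Proposition 5.1** *If a matrix convex polynomial mapping has degree at most three, then the epigraph of its largest eigenvalue has a semidefinite representation.*

*Proof* A convex polynomial of degree at most three has degree at most two. So the mapping has the form $\mathcal B$, and matrix convexity gives $\sum Y_{kl}B_{kl}\succeq0$ whenever $Y\succeq0$. Hence $\mathcal B(x)\preceq\tau I$ if and only if there is a matrix $Y\succeq xx^\top$ with

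$$A_0+\sum_kx_kA_k+\sum_{k,l}Y_{kl}B_{kl}\preceq\tau I.$$

The condition $Y\succeq xx^\top$ is a linear matrix inequality by the Schur complement. □

Thus each convex bilinear matrix inequality is a semidefinite constraint. The set of all of them behaves differently, as does the cone of nonnegative polynomials.

**Corollary 5.2** *(1) The cone of matrix convex homogeneous quadratic mappings $\mathbb R^4\to S_4$ is not represented by any convex system in which each constraint is hyperbolic or has at most three components.*

*(2) The same holds for the cone of nonnegative polynomials of degree at most four on $\mathbb R^4$, even if matrix convex polynomial inequalities of all degrees and sizes are also allowed.*

*Proof* (1) This is the cone of nonnegative biquadratic forms on $\mathbb R^4\times\mathbb R^4$. Choi (1975) gives a nonnegative biquadratic form $\beta$ on $\mathbb R^3\times\mathbb R^3$ that is not sos. For $(x,z)\in\mathbb R^6$, let $\omega(x,z)$ be the form

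$$\big((s,x'),(s',z')\big)\mapsto\beta(sx-x',\,s'z-z').$$

Evaluation at $((1,y),(1,y'))$ is nonnegative on the cone and gives $\beta(x-y,z-y')$. So the cone carries $\beta$, and we conclude as in Corollary 5.1.

(2) The form

$$p=t_4^4+t_1^2t_2^2+t_2^2t_3^2+t_3^2t_1^2-4t_1t_2t_3t_4$$

is not sos and spans an extreme ray of the cone of nonnegative quartic forms (Choi and Lam 1977). Our cone carries $p$: take $\omega(x)=p(x-\cdot)$, and let $a_y$ be evaluation at $y$.

Given a representation, Theorem 4.1 and Hilbert's theorem would write $p$ as a sum of forms comparable to sos forms. Then $p\ge g^2$ for some nonzero quadratic form $g$. By extremality $p$ would be a multiple of $g^2$, a contradiction. □

Let $\mathcal R_D$ be the class of sets represented by matrix convex polynomial inequalities of degree at most $D$, with $O$ the whole space. Thus $\mathcal R_1$ is the class of semidefinite representable sets. Proposition 5.1, Theorem 4.2(2) and Corollary 5.2(2) combine as follows.

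**Corollary 5.3** *We have $\mathcal R_1=\mathcal R_2=\mathcal R_3$, and $\mathcal R_{2d-1}\subsetneq\mathcal R_{2d}$ for every prime $d$. The union of all the classes $\mathcal R_D$ does not contain every closed convex semialgebraic set.*

## 6 Conclusions

Maximum eigenvalue functions of matrix convex mappings form a strictly larger model than those of affine mappings, even when auxiliary variables are allowed and transversality holds everywhere. Already in degree four they cannot all be represented by hyperbolicity cones, their duals and a fixed finite list of further tame cones. Nor can they all be represented by matrix convex polynomial inequalities of a fixed degree.

Several questions remain. Theorem 3.1 is proved only for quartic leading terms. An extension to higher degrees would merge the two parts of Theorem 4.2. We have not decided whether $\mathcal R_{2d-1}\neq\mathcal R_{2d}$ for composite $d$. The nonlinear constraints of a representation are assumed to be tame and analytic, and families such as the quantum relative entropy cones of unbounded size are not covered. Finally, all our results concern exact representations, and they give no lower bound for approximate ones.
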